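\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\newcommand{\lmin}{\underline{\lambda}_n}
\newcommand{\lmax}{\overline{\lambda}_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\Large\bf An Iterated Logarithm Barrier for Symmetric Model Selection Criteria in Linear and Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
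\maketitle

\begin{abstract}
We ask how much information a fixed design must carry before a model selection criterion can find the true model almost surely. By a criterion we mean any rule that scores each candidate model from the responses and that model's own covariates. It is symmetric if the scores ignore the order of the observations. This covers likelihoods with data-dependent penalties, Bayes factors, stochastic complexity and leave-$d$-out cross-validation. Let $\lmin$ and $\lmax$ be the extreme eigenvalues of the Gram matrix. For independent responses, a bounded box of coefficients and at least three covariates, we show that the condition $\lmin/\log\log\lmax\to\infty$ is sharp in two settings: the normal linear model with arbitrary designs, and generalized linear models with smooth links, integer-valued responses and bounded designs. One penalized likelihood is strongly consistent whenever this condition holds and $\lmin\to\infty$. For every constant $K$, every symmetric criterion fails on some design with $\lmin\ge K\log\log\lmax$ for large $n$. In terms of the sample size, the two thresholds are $\log n$ and $\log\log n$. In both settings, thresholding an estimate from the full model is strongly consistent as soon as $\lmin\to\infty$.
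\end{abstract}

\section{INTRODUCTION}

Variables in a generalized linear model (GLM) are usually selected by fitting every candidate model, giving it a score and keeping the model with the best score. AIC \citep{Akaike1973}, BIC \citep{Schwarz1978}, the criterion of \cite{HQ1979}, the stochastic complexity criterion (SCC) of \cite{Rissanen1989}, Bayes factors and cross-validation all have this form. A criterion is strongly consistent if, with probability one, it selects the simplest correct model for all large sample sizes $n$.

The standard proof of strong consistency rests on the law of the iterated logarithm (LIL). Redundant covariates raise the maximized log-likelihood by $O(\log\log n)$, and omitted ones lower it by an amount of order $n$, so any penalty between these orders succeeds. Versions of this argument were given by \cite{Nishii1988}, \cite{Rao1989} and \cite{Wu1999}, and by \cite{Qian2006} for binomial responses. \cite{YSZ2019}, whose paper is our starting point, treat GLMs with non-natural links and independent or weakly dependent responses. One of their aims is to weaken the assumptions on the Fisher information, but their conditions still keep all its eigenvalues of order $n$.

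Estimation needs far less. Let $\lmin$ and $\lmax$ be the smallest and largest eigenvalues of the Gram matrix of a fixed design. \cite{LRW1979} proved that least squares is strongly consistent when $\lmin\to\infty$, and \cite{CHY1999} stated the analogue for GLMs. For adaptive designs, \cite{LW1982} obtained the condition $\lmin/\log\lmax\to\infty$. \cite{Potscher1989} and \cite{Wei1992} studied selection criteria under assumptions of this kind, and Wei proposed a penalty built from the Fisher information. It is natural to ask whether a sufficiently well-designed criterion could work under $\lmin\to\infty$ alone and, if not, what the true requirement is.

This paper answers the question for symmetric criteria, that is, for criteria that do not use the order of the observations. We assume independent responses and at least three covariates. In the normal linear model with arbitrary designs, and in GLMs with integer-valued responses and bounded designs, the sharp additional requirement is
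\begin{equation}\label{eq:main}
\frac{\lmin}{\log\log\lmax}\longrightarrow\infty .
\end{equation}
Our main contribution is the impossibility part. For any symmetric criterion and any $K$, there are a design with $\lmin\ge K\log\log\lmax\to\infty$ and a coefficient vector at which the criterion errs infinitely often with probability at least $1/5$. The scores may be arbitrary measurable functions. Thus no choice of penalty, prior or code can remove condition \eqref{eq:main}, as long as each model is scored symmetrically from its own data.

The true model can nevertheless be recovered on these designs. In both settings, if $\lmin\to\infty$, then a thresholding rule is strongly consistent and a symmetric criterion is weakly consistent. What cannot be done is to obtain almost sure selection from separately computed symmetric scores.

The closest earlier lower bounds known to us concern minimal penalties; see \cite{HQ1979}, \cite{Suzuki2010} and \cite{GvH2013}. They determine how small a penalty may be within a given family of criteria, and do not exclude criteria of another form. \cite{Yang2005} proved an impossibility theorem for all selection rules, but it concerns the conflict between consistency and minimax risk. Our requirement that a score ignore the covariates of other models resembles the independence of irrelevant alternatives of \cite{Arrow1951}, although we use no result from social choice theory. Changing the measure on many scales to obtain an iterated logarithm bound goes back to \cite{Farrell1964}.

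Section 2 describes the models and the class of criteria. Section 3 states the results. Section 4 works through an example that shows the role of the LIL, and Section 5 lists the cases that remain open. All proofs are in the APPENDIX.

\section{GENERALIZED LINEAR MODELS}

A \emph{design} is a non-random sequence $x_1,x_2,\ldots$ in $\R^p$, with $p$ fixed. For $t\in\R$ let $P_t$ be the distribution with density
\[
c(y)\exp\{y\,u(t)-b(u(t))\}
\]
with respect to a fixed measure on $\R$. Here $b$ is the cumulant function of a non-degenerate exponential family, and $u$ is determined by the link. The responses $y_1,y_2,\ldots$ are independent, and $y_i$ has law $P_{x_i^\top\beta_0}$. The true coefficient $\beta_0$ lies in a known box $\cB=[-B,B]^p$ with $B>0$. Dots denote derivatives. The mean function is $\mu(t)=\dot b(u(t))$ and the log-likelihood is
\[
l_n(\beta)=\sum_{i=1}^n\{y_i\,u(x_i^\top\beta)-b(u(x_i^\top\beta))\}.
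\]

\subsection{Examples}

The \emph{normal linear model} has $P_t=N(t,1)$ and $u(t)=t$.

Binary regression with success probability $F(t)$ has $u=\log\{F/(1-F)\}$. This includes the logit, probit and complementary log-log links. Poisson regression has $u(t)=t$. Negative binomial regression with log link and known size $\nu$ has $u(t)=t-\log(\nu+e^t)$. In all these models the responses are integer-valued.

\subsection{Symmetric Criteria}

A candidate model is a set $\alpha\subset\{1,\ldots,p\}$. We write $p_\alpha$ for its size and $x_{i\alpha}$ for the corresponding sub-vector of $x_i$. A \emph{criterion} is a family of Borel functions $f_{n,\alpha}$ with values in $[-\infty,\infty]$. It assigns the scores
\begin{equation}\label{eq:score}
S_n(\alpha)=f_{n,\alpha}\big((x_{1\alpha},y_1),\ldots,(x_{n\alpha},y_n)\big)
\end{equation}
and selects $\hat\alpha_n=\arg\min_\alpha S_n(\alpha)$. Ties are broken by a fixed ordering of the models. The criterion is \emph{symmetric} if every $f_{n,\alpha}$ is invariant under permutations of its $n$ arguments. The functions may depend on $p$, $B$, the response family and the link.

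The following criteria are symmetric.
\begin{itemize}
\item The negative maximized log-likelihood plus any function of $n$, $\alpha$, the fitted coefficients and the information matrix of model $\alpha$. This includes AIC, BIC, SCC and the Hannan--Quinn criterion.
\item The negative log marginal likelihood under any prior. The prior may depend on $n$ and on the Gram matrix of model $\alpha$.
\item Normalized maximum likelihood code lengths.
\item Leave-$d$-out cross-validation averaged over all splits, with any $d$ and any loss.
\end{itemize}
The definition excludes scores that use covariates outside $\alpha$. Sequential plug-in scores, such as predictive least squares, are criteria but are not symmetric.

\section{MODEL SELECTION CONSISTENCY}

\subsection{Preliminaries and Notations}

Let $\alpha_0=\{j:\beta_{0j}\ne0\}$. A model is \emph{correct} if it contains $\alpha_0$, and \emph{wrong} otherwise. A selection rule is \emph{strongly consistent on a design} if, for every $\beta_0\in\cB$,
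\[
P_{\beta_0}(\hat\alpha_n=\alpha_0\text{ for all large }n)=1 .
\]
It is \emph{weakly consistent} if $P_{\beta_0}(\hat\alpha_n=\alpha_0)\to1$ for every $\beta_0\in\cB$.

Let $\cB_\alpha$ be the set of vectors in $\cB$ that vanish outside $\alpha$, and let $\hat\beta_n(\alpha)$ be the lexicographically first maximizer of $l_n$ over $\cB_\alpha$. Put $V_n(\alpha)=\sum_{i\le n}x_{i\alpha}x_{i\alpha}^\top$, with extreme eigenvalues $\lmin(\alpha)$ and $\lmax(\alpha)$. Define
\[
\kappa_n(\alpha)=\min\{\log n,\ \log\log(e+\lmax(\alpha))\},\qquad \kappa_n(\emptyset)=0 .
\]
We omit $\alpha$ for the full model. As $\alpha$ grows, $\lmin(\alpha)$ does not increase and $\kappa_n(\alpha)$ does not decrease. We write $\|h\|_V^2=h^\top Vh$.

\subsection{Regularity Conditions}

\begin{itemize}
\item (H.1): The function $u$ is twice continuously differentiable on $\R$, satisfies $\dot u>0$, and takes values in the interior of the natural parameter space.
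\item (H.2): Either $\sup_i\|x_i\|<\infty$, or the model is the normal linear model.
\item (H.3): $\lmin\to\infty$.
\end{itemize}
Condition (H.1) holds for all the named models of Section 2.1. Condition (H.2) is used only for the positive results. When the predictors $x_i^\top\beta_0$ are bounded, the Fisher information at $\beta_0$ lies between two positive multiples of $V_n$.

\subsection{Impossibility Theorems}

Our first theorem applies to every response family and allows unbounded covariates.

\begin{theorem}\label{thm:unb}
Assume (H.1) and $p\ge3$. For every $K\ge1$ and every symmetric criterion, there are a design and a vector $\beta_0\in\cB$ such that $\sup_i|x_i^\top\beta_0|<\infty$,
\[
\lmin\ge K\max\{\log n,\ \log\log\lmax\}\quad\text{for all large }n,
\]
and
\begin{equation}\label{eq:fail}
P_{\beta_0}(\hat\alpha_n\ne\alpha_0\text{ for infinitely many }n)\ge\tfrac15 .
\end{equation}
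\end{theorem}

The obstruction persists for bounded covariates, at the level $\log\log n$.

\begin{theorem}\label{thm:bdd}
Assume (H.1) and $p\ge3$, and let $K\ge1$. Suppose that either
\begin{itemize}
\item[(i)] the responses are integer-valued and the criterion is symmetric; or
\item[(ii)] the model is the normal linear model, and each $S_n(\alpha)$ depends on the data only through the restriction of $l_n$ to $\cB_\alpha$.
\end{itemize}
Then there are a design with all $|x_{ij}|\le3$ and a vector $\beta_0\in\cB$ such that
\[
\lmin\ge K\max\{\log\log n,\ \log\log\lmax\}\quad\text{for all large }n,
\]
and \eqref{eq:fail} holds.
\end{theorem}

Both proofs compare the models $\{1\}$ and $\{2,3\}$. The first covariate is nearly a linear combination of the other two, and the digits of one coefficient in this combination are disclosed one stage at a time. At each stage we couple a sample for which $\{1\}$ should win with a sample for which $\{2,3\}$ should win. Model $\{2,3\}$ gets the same score in both samples, while the two scores of $\{1\}$ are exchangeable. Hence at least one decision is wrong with probability at least $1/2$. The coupled samples are atypical, but their probabilities are too large to be summable over the stages.

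\begin{remark}
The bad design is drawn from a distribution that does not depend on the criterion. The orders of growth of $\lmin$ and $\lmax$ are non-random under this distribution, so knowing them does not help. Since independent responses are both $m$-dependent and $\rho$-mixing, the two theorems also limit what can be guaranteed under those assumptions.
\end{remark}

\subsection{Sharpness}

One penalized likelihood matches both lower bounds. The proof follows the classical comparison of overfitting and underfitting, with a likelihood bound that does not involve the condition number of $V_n$.

\begin{theorem}\label{thm:pos}
Assume (H.1)--(H.3). If $\lmin/\kappa_n\to\infty$, and in particular if \eqref{eq:main} holds, then the symmetric criterion
\[
S_n(\alpha)=-l_n(\hat\beta_n(\alpha))+(p+4)\,p_\alpha\,\kappa_n(\alpha)
\]
is strongly consistent.
\end{theorem}

We always have $\kappa_n\le\log n$, and $\kappa_n\le\log\log n+O(1)$ for bounded designs. Theorems \ref{thm:unb}--\ref{thm:pos} therefore give the following thresholds.

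\begin{corollary}\label{cor}
Assume (H.1) and $p\ge3$. Let $g_n\to\infty$, and suppose that the relevant ratio below has a limit in $[0,\infty]$.
\begin{itemize}
\item[(a)] In the normal linear model, some symmetric criterion is strongly consistent on all designs with $\lmin\ge g_n$ for large $n$ if and only if $g_n/\log n\to\infty$.
\item[(b)] For integer-valued responses, some symmetric criterion is strongly consistent on all bounded designs with $\lmin\ge g_n$ for large $n$ if and only if $g_n/\log\log n\to\infty$.
\end{itemize}
\end{corollary}

The impossibility theorems combine three demands: separate scores as in \eqref{eq:score}, almost sure consistency, and symmetry. The last theorem shows that the threshold disappears when any one of them is dropped. Let $\tilde\beta_n$ be the root of
\begin{equation}\label{eq:ee}
\sum_{i=1}^n x_i\{y_i-\mu(x_i^\top\beta)\}=0 ,
\end{equation}
with $\tilde\beta_n=0$ if there is not exactly one root.

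\begin{theorem}\label{thm:drop}
Assume (H.1), and consider designs that satisfy (H.2).
\begin{itemize}
\item[(a)] The permutation-invariant rule $\hat\alpha_n=\{j:|\tilde\beta_{nj}|>\lmin^{-1/5}\}$ is strongly consistent under (H.3). If (H.3) fails, no selection rule is even weakly consistent.
\item[(b)] The symmetric criterion
\[
S_n^\circ(\alpha)=
\begin{cases}
-l_n(\hat\beta_n(\alpha)),&\text{if }|\hat\beta_{nj}(\alpha)|>\lmin(\alpha)^{-1/4}\text{ for all }j\in\alpha,\\
+\infty,&\text{otherwise,}
\end{cases}
\]
is weakly consistent under (H.3).
\item[(c)] For each sequence $g_n\to\infty$ there is a criterion, depending on the order of the observations, that is strongly consistent whenever $\lmin\ge g_n$ for large $n$.
\end{itemize}
\end{theorem}

The rule in (a) belongs to the family of selection procedures based on separate tests of the coefficients; see \cite{BPH1988}.

\section{AN EXAMPLE}

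We illustrate the role of the LIL for non-random penalties in the normal linear model with $p=3$. The rows arrive in pairs, and we consider even $n$. Most pairs are $(1,1,0),(1,0,1)$. Among the first $n$ rows, $r_n\sim K\log\log n$ pairs are instead $(1,0,0),(0,\frac12,\frac12)$. Then $\lmin$ has order $r_n$.

Let $X_1,X_2,X_3$ be the columns and put $X_\pm=X_2\pm X_3$. The vector $X_-$ is orthogonal to $X_1$ and $X_+$, and $\|X_+\|=\|X_1\|$. With $Z_n=X_-^\top y/\|X_-\|$, twice the log-likelihood ratio of $\{2,3\}$ against $\{1\}$ is
\[
Z_n^2+\frac{\{(X_+-X_1)^\top y\}\{(X_++X_1)^\top y\}}{\|X_1\|^2},
\]
provided that the box constraint is inactive. Fix $0<a<B$. Almost surely, this ratio equals $Z_n^2-(2+o(1))a^2r_n$ when $\beta_0=(a,0,0)$, and $Z_n^2+(2+o(1))a^2r_n$ when $\beta_0=(0,a,a)$. In both cases $Z_n$ is a standardized centred Gaussian random walk.

Suppose that $\{2,3\}$ is penalized by $c_n/2$ more than $\{1\}$. Since $Z_n$ is bounded in probability, consistency at $(0,a,a)$ forces $c_n\le3a^2r_n$ for large $n$. Strong consistency at $(a,0,0)$ then forces $Z_n^2\le6a^2r_n$ for large $n$. But $\limsup Z_n^2/\log\log n=2$ almost surely. So no penalty sequence works when $a^2<1/(3K)$.

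A general criterion could escape this example, because the score of $\{2,3\}$ could give special treatment to the direction $X_2+X_3$. This is why the designs in the APPENDIX hide the special direction.

\section{DISCUSSION}

For symmetric criteria, the orders of the Hannan--Quinn and BIC penalties describe the information that the design must supply, whatever the form of the score. Below these levels, almost sure selection requires either the order of the observations or the covariates of competing models.

Our notion of consistency is required at every $\beta_0$, as in the literature cited above. There is no conflict with the theorem of \cite{Doob1949}, which concerns almost every $\beta_0$ under a prior for a given design.

Three cases are not settled here. First, for continuous responses and bounded designs, Theorem \ref{thm:bdd} covers only likelihood-based criteria in the normal model with known variance. Second, Theorem \ref{thm:drop}(c) uses a prescribed rate $g_n$, and we do not know whether a single order-dependent criterion can work under (H.3) alone. Third, our positive results do not cover dependent responses, or unbounded designs outside the normal model.

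\section{APPENDIX}

We first give four lemmas. Appendix B constructs the designs and reduces both impossibility theorems to a coupling problem, which is solved in Appendices C and D. Condition (H.1) is assumed throughout. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $k$ and may change from line to line. We write $\varepsilon_i=y_i-\mu(x_i^\top\beta_0)$.

\appendix

\section{Lemmas}

For probability measures $Q\ll P$ put $M(Q\mid P)=\int(dQ/dP)^2\,dP$. This quantity is multiplicative over products. For every event $E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
Q(E)\le\{M(Q\mid P)P(E)\}^{1/2},\qquad |Q(E)-P(E)|\le\{M(Q\mid P)-1\}^{1/2}.
\end{equation}

\begin{lemma}\label{lem:chi}
There are $t_0,C_0>0$ such that $M(P_{t'}\mid P_t)\le\exp\{C_0(t-t')^2\}$ for $|t|,|t'|\le t_0$.
\end{lemma}

\begin{proof}
Put $\theta=u(t)$ and $\theta'=u(t')$. Then $\log M(P_{t'}\mid P_t)=b(2\theta'-\theta)-2b(\theta')+b(\theta)$. The claim follows because $\ddot b$ is bounded near $u(0)$ and $u$ is locally Lipschitz.
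\end{proof}

The next lemma bounds the cost of hiding prescribed values in a long sample. It uses the second moment method familiar from minimax testing \citep{IS2003}.

\begin{lemma}\label{lem:plant}
Let $q$ be a distribution on a countable set. Let $v_1,\ldots,v_s$ be points of its support whose empirical distribution $\hat q$ satisfies $M(\hat q\mid q)\le1+\eta$, where $\eta\le1$. Let $m\ge8s^4$. Place $v_1,\ldots,v_s$ at uniformly chosen distinct positions among $m$, and fill the other positions independently from $q$. The resulting law $\tilde Q$ satisfies
\[
M(\tilde Q\mid q^{\otimes m})\le1+\frac{\eta s^2}{m}+\frac{32s^8}{m^2}.
\]
\end{lemma}

\begin{proof}
Put $\psi_{jj'}=1\{v_j=v_{j'}\}/q(v_j)-1$. Then $\sum_{j,j'}\psi_{jj'}=s^2\{M(\hat q\mid q)-1\}\le\eta s^2$. Since $\hat q(v_j)\ge1/s$ and $\hat q(v_j)^2/q(v_j)\le2$, we also have $|\psi_{jj'}|\le2s^2$.

Let $\sigma,\sigma'$ be independent uniform injections of $\{1,\ldots,s\}$ into $\{1,\ldots,m\}$. Integrating the product of the two conditional densities gives
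\[
M(\tilde Q\mid q^{\otimes m})=E\prod_{(j,j'):\,\sigma(j)=\sigma'(j')}(1+\psi_{jj'}).
\]
Expand the product. A given set of $d\le s$ coincidences has probability either $0$ or $1/\{m(m-1)\cdots(m-d+1)\}\le(2/m)^d$. Each single coincidence has probability $1/m$, so the terms with $d=1$ contribute at most $\eta s^2/m$. There are at most $s^{2d}$ sets of size $d$. The remaining terms therefore contribute at most $\sum_{d\ge2}(4s^4/m)^d\le32s^8/m^2$.
\end{proof}

\begin{lemma}\label{lem:lik}
Assume (H.2) and (H.3), and let $\alpha$ be a non-empty correct model. There are random variables $\xi_n(\alpha)$ such that, for all large $n$,
\[
l_n(\beta)-l_n(\beta_0)\le\xi_n(\alpha)-c\,\lmin(\alpha)\|\beta-\beta_0\|^2\qquad(\beta\in\cB_\alpha)
\]
and $P(\xi_n(\alpha)>t)\le Ce^{-t/(p+2)}$ for $t>0$. Almost surely, $\xi_n(\alpha)\le(p+3)\kappa_n(\alpha)$ for all large $n$.
\end{lemma}

\begin{proof}
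Delete the covariates outside $\alpha$, drop $\alpha$ from the notation, and let $d\le p$ be the remaining dimension. Let $\cB^+$ be the closed $1$-neighbourhood of $\cB$, and put $\Delta_n(\beta)=l_n(\beta)-l_n(\beta_0)$. For $\beta\in\cB^+$ write $\theta=u(x_i^\top\beta)$ and $\theta_0=u(x_i^\top\beta_0)$. By (H.1) and (H.2), the square root of the $i$th likelihood ratio has expectation
\begin{equation}\label{eq:aff}
\exp\Big\{b\Big(\frac{\theta+\theta_0}2\Big)-\frac{b(\theta)+b(\theta_0)}2\Big\}\le\exp\{-c_1(x_i^\top(\beta-\beta_0))^2\}
\end{equation}
for some $c_1>0$. At the same predictor values, the second derivative of $t\mapsto y_iu(t)-b(u(t))$ is at most $C(1+|\varepsilon_i|)$ in absolute value.

Consider only $n$ with $V_n\succeq I$, and split these indices into the finite blocks $N_j=\{n:2^j\le\det V_n<2^{j+1}\}$. Fix a non-empty block and let $V$ be the Gram matrix at its first index. For $n\in N_j$ the eigenvalues of $V^{-1}V_n$ are at least $1$ and have product less than $2$. Hence $V\preceq V_n\preceq2V$. Define
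\begin{gather*}
\varphi_n(\beta)=\tfrac12\Delta_n(\beta)+\tfrac{c_1}2\|\beta-\beta_0\|_V^2,\qquad
Z_j=\max_{n\in N_j}\ (\det V)^{1/2}\int_{\cB^+}e^{\varphi_n(\beta)}\,d\beta,\\
\Lambda_j=1+\sum_{i\le\max N_j}(1+|\varepsilon_i|)\,x_i^\top V^{-1}x_i .
\end{gather*}
By \eqref{eq:aff}, the process
\[
(\det V)^{1/2}\int_{\cB^+}\exp\big\{\tfrac12\Delta_n(\beta)+c_1\|\beta-\beta_0\|_{V_n}^2-\tfrac{c_1}2\|\beta-\beta_0\|_V^2\big\}\,d\beta,\qquad n\ge0,
\]
is a non-negative supermartingale with initial value at most $(2\pi/c_1)^{d/2}$. Its supremum dominates $Z_j$, so $P(Z_j>t)\le C/t$. Also $E\Lambda_j\le C$, so $P(\Lambda_j>t)\le C/t$. These constants do not depend on $j$.

Let $n\in N_j$, $\beta\in\cB$ and $\|h\|_V^2\le1/\Lambda_j$. Then $\beta\pm h\in\cB^+$, and Taylor's formula gives
\[
\tfrac12\{\varphi_n(\beta+h)+\varphi_n(\beta-h)\}\ge\varphi_n(\beta)-C\sum_{i\le n}(1+|\varepsilon_i|)(x_i^\top h)^2\ge\varphi_n(\beta)-C .
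\]
Use the convexity of the exponential and integrate over these $h$. This gives $Z_j\ge c\Lambda_j^{-p/2}e^{\varphi_n(\beta)}$, that is,
\[
\Delta_n(\beta)+c_1\|\beta-\beta_0\|_V^2\le2\log Z_j+p\log\Lambda_j+C=:\xi_n .
\]
The first two assertions follow.

The Borel--Cantelli lemma applied over $n$ gives $\xi_n\le(p+3)\log n$ eventually. Since $\xi_n$ is constant on each block, the same lemma applied over $j$ gives $\xi_n\le(p+\frac52)\log j$ for $n\in N_j$ and large $j$. Finally, $j\le C\log\lmax$ for $n\in N_j$.
\end{proof}

For least squares, the following lemma is a weak form of the theorem of \cite{LRW1979}. For GLMs, strong consistency under these design conditions was stated by \cite{CHY1999}. Their proof has been questioned (see \citealp{dBZ2014}), so we give a direct argument.

\begin{lemma}\label{lem:ee}
Under (H.2) and (H.3), $\|\tilde\beta_n-\beta_0\|=O(\lmin^{-1/4})$ almost surely.
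\end{lemma}

\begin{proof}
Put $T_n=\sum_{i\le n}x_i\varepsilon_i$ and $H_n=\sum_{i\le n}\dot\mu(x_i^\top\beta_0)x_ix_i^\top$, so that $cV_n\preceq H_n\preceq CV_n$. The variables $e_i=\varepsilon_i/\dot\mu(x_i^\top\beta_0)^{1/2}$ are independent and centred, with bounded fourth moments.

Fix $s\ge1$ and let $R_n=(H_n+sI)^{-1}$. For $0\le m<n$ we have $R_nT_n-R_mT_m=\sum_iv_ie_i$ with non-random vectors $v_i$. Since $H_m\preceq R_m^{-1}$ and $H_n-H_m=R_n^{-1}-R_m^{-1}$,
\[
\sum_i\|v_i\|^2=\tr\{(R_n-R_m)H_m(R_n-R_m)+R_n(H_n-H_m)R_n\}\le\tr R_m-\tr R_n .
\]
Hence $E\|R_nT_n-R_mT_m\|^4\le C(\tr R_m-\tr R_n)^2$.

We use Theorem 10.2 of \cite{Billingsley1999}: if $Y_0=0$ and $E|Y_n-Y_m|^4\le(\tau_n-\tau_m)^2$ for a non-decreasing sequence $\tau_n$, then $P(\max_{n\le N}|Y_n|\ge t)\le Ct^{-4}(\tau_N-\tau_0)^2$ with an absolute constant $C$. Apply it to each coordinate, noting that $\tr R_0=p/s$. This gives
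\[
P\Big(\sup_n\|R_nT_n\|>s^{-1/3}\Big)\le Cs^{-2/3}.
\]
Almost surely, therefore, the supremum is at most $s^{-1/3}$ for all large $s$ of the form $2^j$. Let $f$ be a unit eigenvector of $H_n$ with eigenvalue $\lambda\in[s,2s)$ for such an $s$. Then $|f^\top T_n|=(\lambda+s)|f^\top R_nT_n|\le3\lambda^{2/3}$. By (H.3),
\begin{equation}\label{eq:spec}
\|H_n^{-3/4}T_n\|\to0\qquad\text{a.s.}
\end{equation}

With $h=\beta-\beta_0$, equation \eqref{eq:ee} reads $h=\Psi(h):=H_n^{-1}\{T_n-\sum_{i\le n}x_i\rho_i(h)\}$, where
\[
\rho_i(h)=\mu(x_i^\top\beta_0+x_i^\top h)-\mu(x_i^\top\beta_0)-\dot\mu(x_i^\top\beta_0)\,x_i^\top h .
\]
In the normal model $\rho_i=0$. For a bounded design, large $n$ and $\|H_n^{1/4}h\|\le1$,
\[
\sum_{i\le n}\rho_i(h)^2\le C\sum_{i\le n}(x_i^\top h)^4\le C\sum_{i\le n}(x_i^\top H_n^{-1/2}x_i)^2\le C\sum_{i\le n}\|x_i\|^2\,x_i^\top H_n^{-1}x_i\le C .
\]
In both cases $\|H_n^{-1/2}\sum_{i\le n} x_i\rho_i(h)\|\le C$. Together with \eqref{eq:spec}, this shows that $\Psi$ eventually maps the ellipsoid $\{\|H_n^{1/4}h\|\le1\}$ into itself. Brouwer's theorem gives a root in this ellipsoid. The root is unique, because $\mu$ is strictly increasing and $V_n$ is non-singular.
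\end{proof}

\section{The Designs and the Coupling}

\subsection*{Construction}

Fix $K\ge1$ and put $A=21K$ and $\eta=1/(16A)$. For $k\ge1$ define
\[
r_k=\lceil A\log(k+1)\rceil,\qquad s_k=2r_k,\qquad L_k=\{(k+1)!\}^3,\qquad\delta_k=2/L_k ,
\]
and let $r_0=0$. Let $\omega_1,\omega_2,\ldots$ be independent and uniform on $\{0,1\}$. Put
\[
\gamma_k=1+\sum_{j\le k}\omega_j\delta_j,\qquad\gamma=\lim_k\gamma_k\in[1,2].
\]

The design is built in stages. A \emph{pair} means two consecutive rows. We display only their first three coordinates; the others are zero. Stage $k$ consists of the following rows, in this order.
\begin{enumerate}
\item For each $j=4,\ldots,p$, a total of $r_k$ copies of the $j$th unit vector.
\item $r_k-r_{k-1}$ \emph{discordant pairs} $(1,-1,0),\ (-1,1,0)$.
\item $r_k$ \emph{concordant pairs} $(1,1,0),\ (-1,-1,0)$.
\item A number of \emph{switching pairs}. The switching pair with levels $t<t'$ is
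\[
\big(t+\omega_k(t'-t),\ t-\gamma_{k-1}z,\ z\big),\qquad\big(t'-\omega_k(t'-t),\ t'+\gamma_{k-1}z,\ -z\big),
\]
where $z=(t'-t)/\delta_k$.
\end{enumerate}
There are two versions.
\begin{itemize}
\item In design $\cD_1$, stage $k$ has $s_k$ switching pairs with levels $-1<1$. Here $z=L_k$.
\item In design $\cD_2$, put $t_{k,l}=-1+l\delta_k$. For each $l=0,\ldots,L_k-1$, stage $k$ has $m_k=s_kL_k$ switching pairs with levels $t_{k,l}<t_{k,l+1}$. We call these pairs \emph{group} $l$. Here $z=1$, so all entries of $\cD_2$ are at most $3$ in absolute value.
\end{itemize}

Changing $\omega_k$ interchanges the first coordinates within each switching pair of stage $k$. It changes nothing else in stages $1,\ldots,k$. Every row of stage $k$ that is not discordant satisfies
\begin{equation}\label{eq:collinear}
x_{i1}=x_{i2}+\gamma_kx_{i3}.
\end{equation}
Let $n_k$ be the last index of stage $k$.

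\subsection*{Eigenvalues}

Each switching row has the form $\pm z(\zeta_1,\zeta_2,1)$ with $z\ge1$, $|\zeta_1|\le1$ and $|\zeta_2|\le3$. For such a row and any $h\in\R^p$,
\[
(x_i^\top h)^2\ge\tfrac1{10}(\zeta_1h_1+\zeta_2h_2+h_3)^2\ge\tfrac1{20}h_3^2-(h_1^2+h_2^2).
\]
One discordant row and one concordant row together contribute $2(h_1^2+h_2^2)$. By time $n_k$ there are at least $r_k$ rows of each kind, so $V_{n_k}\succeq(r_k/20)I$. For $n$ in stage $k\ge2$ it follows that
\[
\lmin\ge r_{k-1}/20\ge\tfrac{21}{20}K\log k .
\]
In $\cD_1$ we have $n_k\le Ckr_k$. In both designs, $n_k$ and $\tr V_{n_k}$ are at most $Ckr_kL_k^2$, and $\log L_k=O(k\log k)$. For $n$ in stage $k$, therefore, $\log\log\lmax$ and $\log\log n$ are at most $(1+o(1))\log k$. In $\cD_1$ the same is true of $\log n$. Thus, for every $\omega$, design $\cD_1$ satisfies the eigenvalue bound of Theorem \ref{thm:unb}, and $\cD_2$ satisfies that of Theorem \ref{thm:bdd}.

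\subsection*{Two laws}

For a small $a>0$ let
\[
\beta^{(1)}=(a,0,0,0,\ldots,0)^\top,\qquad\beta^{(2)}=(0,a,a\gamma,0,\ldots,0)^\top .
\]
Since $0\le\gamma-\gamma_k\le4/L_{k+1}$, all predictors $x_i^\top\beta^{(1)}$ and $x_i^\top\beta^{(2)}$ lie in $[-2a,2a]$.

We define two joint laws of $(\omega,y)$. Under each of them the responses are independent given $\omega$. Under $\bP^1$, row $i$ has predictor $ax_{i1}=x_i^\top\beta^{(1)}$. Under $\bP^2$, a row $i$ of stage $k$ has predictor $a(x_{i2}+\gamma_kx_{i3})$. By \eqref{eq:collinear}, the two predictors differ only on discordant rows, where they have opposite signs.

Given $\omega$, the law $\bP^2$ is close to $P_{\beta^{(2)}}$. In both designs the sum of $x_{i3}^2$ over stage $k$ is $2s_kL_k^2$. The squared differences between the predictors of these two laws therefore sum to at most
\[
a^2\sum_k2s_kL_k^2(\gamma-\gamma_k)^2\le32a^2\sum_k\frac{s_k}{(k+2)^6}\le Ca^2 .
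\]
Apply Lemma \ref{lem:chi}, and apply \eqref{eq:cs} on every initial segment. For small $a$, every $\omega$ and every event $E$, we obtain
\begin{equation}\label{eq:tv}
|\bP^2(E\mid\omega)-P_{\beta^{(2)}}(E)|\le\tfrac1{10}.
\end{equation}
We take $a$ so small that \eqref{eq:tv} holds, $2a\le\min(B,t_0)$ and $8C_0a^2\le\eta$. Appendix D imposes further upper bounds on $a$, which depend only on $\eta$ and the response model.

Call items 3 and 4 the \emph{active part} of stage $k$. Let $\cF_k$ be generated by $\omega_1,\ldots,\omega_{k-1}$ and all responses that precede this part. We call these variables the \emph{past}. Under both laws, $\omega_k$ is independent of $\cF_k$.

Let $E^1_k$ be the event that at time $n_k$ the criterion ranks $\{2,3\}$ ahead of $\{1\}$, with its rule for ties. Let $E^2_k$ be the complement. Both events belong to $\cF_{k+1}$. Put
\[
\pi^i_k=\bP^i(E^i_k\mid\cF_k),\qquad i=1,2 .
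\]

\subsection*{Two coupled samples}

Fix $k$, and write $r,s,L,m,\delta,t_l$ for $r_k,s_k,L_k,m_k,\delta_k,t_{k,l}$. We construct two samples of size $n_k$ on a new probability space with probability $\Pr$.

The samples share $\omega_1,\ldots,\omega_{k-1}$ and all past responses on non-discordant rows. These are drawn from their common law under $\bP^1$ and $\bP^2$. Independently, let $W_j=(w_j,w_j')$, $j=1,\ldots,s$, be independent with law
\[
Q=P_a\otimes P_{-a},
\]
and write $\overline W_j=(w_j',w_j)$. Set $\omega_k$ and assign these pairs of responses as follows.

\begin{center}
\begin{tabular}{cccc}
\toprule
&$\omega_k$&discordant pairs of stages $1,\ldots,k$&concordant pairs of stage $k$\\
\midrule
sample 1&$0$&$W_1,\ldots,W_r$&$W_{r+1},\ldots,W_s$\\
sample 2&$1$&$\overline W_{r+1},\ldots,\overline W_s$&$\overline W_1,\ldots,\overline W_r$\\
\bottomrule
\end{tabular}
\end{center}

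The switching rows of stage $k$ receive the same responses in both samples. These will be specified in Appendices C and D. Whatever they are, the following statements hold.
\begin{itemize}
\item[(P1)] The past of sample $i$ has the same law as under $\bP^i$. It is independent of the concordant responses of stage $k$ in that sample.
\item[(P2)] Model $\{2,3\}$ sees the same observations in both samples, up to order. Indeed, for $j\le r$ both samples attach $w_j$ to the covariate value $(-1,0)$ and $w_j'$ to $(1,0)$. For $j>r$ both do the opposite. All other observations seen by this model coincide.
\item[(P3)] Model $\{1\}$ sees each $w_j$ at covariate value $1$ and each $w_j'$ at $-1$ in sample 1, and the reverse in sample 2. For a switching pair of stage $k$ with levels $t<t'$, it sees the first response at $t$ and the second at $t'$ in sample 1, and the reverse in sample 2. All its other observations coincide.
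\end{itemize}
Let $F_i$ be the score of model $\{1\}$ in sample $i$.

\begin{proposition}\label{prop:red}
Let the criterion be symmetric. Suppose that, for all large $k$, the switching responses can be chosen so that $(F_1,F_2)$ is exchangeable and, as $k\to\infty$,
\begin{equation}\label{eq:cost}
\Pr(\text{\rm sample }i\in E^i_k)\le\bE^i\min\{1,(k^{1/2}\pi^i_k)^{1/4}\}+o(1),\qquad i=1,2 .
\end{equation}
Then \eqref{eq:fail} holds for some realization of $\omega$ and some $\beta_0\in\{\beta^{(1)},\beta^{(2)}\}$.
\end{proposition}

\begin{proof}
By (P2), model $\{2,3\}$ has the same score $G$ in both samples. Suppose that sample 1 is not in $E^1_k$ and sample 2 is not in $E^2_k$. Then $F_1\le G\le F_2$. One of these inequalities is strict, because ties are always broken in the same way. Exchangeability gives $\Pr(F_1<F_2)\le1/2$. Hence
\begin{equation}\label{eq:half}
\tfrac12\le\sum_{i=1}^2\bE^i\min\{1,(k^{1/2}\pi^i_k)^{1/4}\}+o(1).
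\end{equation}
On the event $\{\sum_k\pi^i_k<\infty\}$, Jensen's inequality gives
\[
\frac1N\sum_{k\le N}(k^{1/2}\pi^i_k)^{1/4}\le\Big(N^{-1/2}\sum_k\pi^i_k\Big)^{1/4}\longrightarrow0 .
\]
Average \eqref{eq:half} over $k\le N$ and use bounded convergence. We obtain $\sum_{i=1}^2\bP^i(\sum_k\pi^i_k=\infty)\ge1/2$.

L\'evy's extension of the Borel--Cantelli lemma \citep[Corollary 2.3]{HH1980} states that, for events $E_k\in\cF_{k+1}$, the events $\{E_k\text{ i.o.}\}$ and $\{\sum_kP(E_k\mid\cF_k)=\infty\}$ agree almost surely. Therefore
\[
\bP^1(E^1_k\text{ i.o.})+\bP^2(E^2_k\text{ i.o.})\ge\tfrac12 .
\]
The law of $\omega$ is the same under both measures, so this inequality holds conditionally on some value of $\omega$. Fix that value. By \eqref{eq:tv},
\[
P_{\beta^{(1)}}(E^1_k\text{ i.o.})+P_{\beta^{(2)}}(E^2_k\text{ i.o.})\ge\tfrac25 .
\]
On $E^i_k$ the selected model differs from the support of $\beta^{(i)}$. This proves the proposition.
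\end{proof}

In verifying \eqref{eq:cost} we shall use the bound
\begin{equation}\label{eq:budget}
(2e^{\eta s_k})^3\le C(k+1)^{3/8}\le k^{1/2}\qquad\text{for large }k .
\end{equation}

\section{Proof of Theorem \ref{thm:unb}}

Use design $\cD_1$. Give its $s$ switching pairs new independent responses $W_{s+1},\ldots,W_{2s}$, each with law $Q$.

By (P3), in sample 1 model $\{1\}$ sees $w_j$ at $1$ and $w_j'$ at $-1$ for $j\le s$, and the reverse for $j>s$. In sample 2 all these positions are reversed. Interchanging $(W_1,\ldots,W_s)$ with $(W_{s+1},\ldots,W_{2s})$ preserves the joint law. It also interchanges the two data sets of model $\{1\}$, up to order. Thus $(F_1,F_2)$ is exchangeable.

Now condition on the past of sample $i$, and compare the law of $\omega_k$ and the active responses with their law under $\bP^i(\cdot\mid\cF_k)$. Fixing $\omega_k$ contributes a factor $2$ to $M$. In sample 1 the concordant responses have the correct law, and each of the $2s$ switching rows has its predictor changed by $2a$. In sample 2 the switching responses have the correct law, and each of the $s$ concordant rows has its predictor changed by $2a$. By Lemma \ref{lem:chi}, in both cases
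\[
M\le2\exp(8C_0a^2s)\le2e^{\eta s}.
\]
By \eqref{eq:cs} and \eqref{eq:budget}, the conditional probability that sample $i$ lies in $E^i_k$ is at most
\[
\min\{1,(k^{1/2}\pi^i_k)^{1/2}\}\le\min\{1,(k^{1/2}\pi^i_k)^{1/4}\}.
\]
Taking expectations and using (P1) gives \eqref{eq:cost}. Proposition \ref{prop:red} completes the proof. \qed

\section{Proof of Theorem \ref{thm:bdd}}

Use design $\cD_2$. Let $q_l=P_{at_l}\otimes P_{at_l}$. Let $\Pi$ be the law under which the switching pairs of stage $k$ have independent responses, with law $q_l$ in group $l$.

In each of the two cases we draw the switching responses from a law $\tilde\Pi_W$ that depends only on $W=(W_1,\ldots,W_s)$. We shall show that $(F_1,F_2)$ is exchangeable, and that
\begin{equation}\label{eq:M1}
M(\tilde\Pi_W\mid\Pi)\le2e^{\eta s}\quad\text{on an event }\cG_k\in\sigma(W)\text{ with }\Pr(\cG_k)\to1 .
\end{equation}

We first check that this is enough. Let $\Pr'$ describe the construction of Appendix B with the switching responses drawn independently from $\Pi$. Given the past of sample $i$, compare $\Pr'$ with $\bP^i(\cdot\mid\cF_k)$. The bit $\omega_k$ is fixed, and at most $s$ concordant rows have their predictor changed by $2a$. In each of the $mL$ switching pairs, one row has its predictor changed by $a\delta$. Since $mL\delta^2=4s$, we again have $M\le2\exp(8C_0a^2s)\le2e^{\eta s}$.

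Apply \eqref{eq:cs} first given the past and $W$, and then given the past alone. With Jensen's inequality this yields
\begin{align*}
\Pr(\{\text{sample }i\in E^i_k\}\cap\cG_k\mid\text{past})
&\le\big\{2e^{\eta s}\,{\Pr}'(\text{sample }i\in E^i_k\mid\text{past})\big\}^{1/2}\\
&\le\{(2e^{\eta s})^3\pi^i_k\}^{1/4}.
\end{align*}
Together with (P1) and \eqref{eq:budget}, this proves \eqref{eq:cost}.

\subsection*{(i) Integer-valued responses}

Independently in each group $l$, assign copies of $W_1,\ldots,W_s$ to uniformly chosen distinct pairs among its $m$ pairs. Give all remaining pairs independent responses with law $q_l$.

\emph{Exchangeability.} Fix $j$ and use (P3). In sample 1, model $\{1\}$ sees the original $w_j$ at $t_L=1$ and its copies at $t_0,\ldots,t_{L-1}$. In sample 2, it sees the original at $t_0=-1$ and the copies at $t_1,\ldots,t_L$. In both samples, then, it sees $w_j$ once at each of $t_0,\ldots,t_L$. The same holds for $w_j'$.

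The two data sets of model $\{1\}$ therefore differ, up to order, only in the remaining switching pairs. Interchanging the two responses in each of those pairs preserves the joint law and interchanges the two data sets. Hence $(F_1,F_2)$ is exchangeable.

\emph{Proof of \eqref{eq:M1}.} Let $\hat Q$ be the empirical distribution of $W_1,\ldots,W_s$, and let
\[
\cG_k=\Big\{\max_lM(\hat Q\mid q_l)\le1+\eta\Big\}.
\]
For large $k$ we have $m=sL\ge8s^4$. On $\cG_k$, Lemma \ref{lem:plant} applied to each of the $L$ groups gives
\[
M(\tilde\Pi_W\mid\Pi)\le\exp(\eta s+32s^6/L)\le2e^{\eta s}
\]
for large $k$.

It remains to show that $\Pr(\cG_k)\to1$. All the laws $P_t$ have the same support. On it put $p_*(y)=\inf_{|t|\le a}P_t\{y\}$, and let $q_*=p_*\otimes p_*$. Consider the separable Hilbert space with norm $\|f\|_*^2=\sum_vf(v)^2/q_*(v)$. Since $q_*\le q_l$, the triangle inequality gives
\[
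\{M(\hat Q\mid q_l)-1\}^{1/2}\le\|\hat Q-Q\|_*+\{M(Q\mid q_l)-1\}^{1/2}.
\]
By Lemma \ref{lem:chi}, $M(Q\mid q_l)\le\exp(4C_0a^2)$, which is at most $1+\eta/4$ for small $a$. So it suffices to prove that $\|\hat Q-Q\|_*\to0$ in probability as $s\to\infty$.

The measure $\hat Q$ is an average of $s$ independent point masses with mean $Q$. By the law of large numbers in a separable Banach space \citep[Corollary 7.10]{LT1991}, it converges to $Q$ provided that their norms are integrable, that is, $E\,q_*(W_1)^{-1/2}<\infty$. Choose $\tau>0$ with $\sum_yP_0\{y\}e^{4\tau|y|}<\infty$. For small $a$ and $|t|\le a$,
\[
ce^{-\tau|y|}\le P_t\{y\}/P_0\{y\}\le Ce^{\tau|y|}.
\]
Consequently,
\[
\sum_y\frac{P_{\pm a}\{y\}}{p_*(y)^{1/2}}\le C\sum_yP_0\{y\}^{1/2}e^{3\tau|y|/2}\le C\Big(\sum_yP_0\{y\}e^{4\tau|y|}\Big)^{1/2}\Big(\sum_{y\in\mathbb Z}e^{-\tau|y|}\Big)^{1/2}<\infty .
\]
The required expectation is the product of the sums for $+a$ and $-a$. This proves \eqref{eq:M1}.

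\subsection*{(ii) The normal linear model}

In this case the criterion is symmetric, and the score of $\{1\}$ is a function of $\sum x_{i1}^2$ and $T=\sum x_{i1}y_i$. The first sum is the same in both samples. Let $T^{(1)}$ and $T^{(2)}$ be the two values of $T$.

Put $N=mL$, $J=2\sum_{j\le s}(w_j-w_j')$ and $h=J/(2\delta N)$. Give each pair of group $l$ the responses $(Y+h,\,Y'-h)$, where $(Y,Y')$ is drawn afresh from $q_l$. By (P3), with sums over the $N$ switching pairs,
\begin{align*}
T^{(1)}-T^{(2)}&=J+\delta\sum(Y'-Y-2h)=\delta\sum(Y'-Y),\\
T^{(1)}+T^{(2)}&=2T_*+\sum(t_l+t_{l+1})(Y+Y').
\end{align*}
Here $T_*$ is the contribution of the shared past responses. Interchanging $Y$ and $Y'$ in all pairs preserves the joint law and interchanges $T^{(1)}$ and $T^{(2)}$. Hence $(F_1,F_2)$ is exchangeable.

Since $\delta^2N=4s$, we have $M(\tilde\Pi_W\mid\Pi)=\exp(2Nh^2)=\exp\{J^2/(8s)\}$. Also $J/s\to4a$ in probability. Thus \eqref{eq:M1} holds with $\cG_k=\{|J|\le8as\}$, provided that $8a^2\le\eta$.

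In both cases Proposition \ref{prop:red} completes the proof. \qed

\section{Proof of Theorem \ref{thm:pos}}

Note that $l_n(\hat\beta_n(\alpha_0))\ge l_n(\beta_0)$. First let $\alpha\ne\alpha_0$ be a correct model. Then $p_\alpha\kappa_n(\alpha)-p_{\alpha_0}\kappa_n(\alpha_0)\ge\kappa_n(\alpha)$. By Lemma \ref{lem:lik}, almost surely for large $n$,
\[
S_n(\alpha)-S_n(\alpha_0)\ge-\xi_n(\alpha)+(p+4)\kappa_n(\alpha)\ge\kappa_n(\alpha)>0 .
\]
Now let $\alpha$ be wrong. Then $\|\hat\beta_n(\alpha)-\beta_0\|\ge d_0:=\min_{j\in\alpha_0}|\beta_{0j}|>0$. Lemma \ref{lem:lik} for the full model gives, almost surely for large $n$,
\[
S_n(\alpha)-S_n(\alpha_0)\ge c\,d_0^2\,\lmin-(p+3)\kappa_n-p(p+4)\kappa_n>0 .
\]
There are finitely many models, so the theorem follows. \qed

\section{Proof of Theorem \ref{thm:drop}}

(a) By Lemma \ref{lem:ee}, $\|\tilde\beta_n-\beta_0\|=o(\lmin^{-1/5})$ almost surely, and the threshold $\lmin^{-1/5}$ tends to zero. This gives strong consistency.

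Suppose that (H.3) fails. Since $\lmin$ is non-decreasing, $\lmin\le C$ for all $n$. The sets $\{f:\|f\|=1,\ f^\top V_nf\le C\}$ are non-empty, compact and decreasing. Hence some unit vector $f$ satisfies $\sum_i(x_i^\top f)^2\le C$. By Lemma \ref{lem:chi} and \eqref{eq:cs}, for small $a>0$ the laws of the responses at $\beta_0=0$ and at $\beta_0=af$ differ by at most $1/2$ on every event. The two vectors have different supports, so no rule is weakly consistent at both.

(b) Take one constant $c$ in Lemma \ref{lem:lik} for all non-empty correct models. Consider the event that $\xi_n(\alpha)\le c\lmin^{1/2}$ for all of them. On this event, the inequality $l_n(\hat\beta_n(\alpha))\ge l_n(\beta_0)$ gives
\[
\|\hat\beta_n(\alpha)-\beta_0\|\le\lmin(\alpha)^{-1/4}
\]
for each such $\alpha$. Every correct $\alpha\ne\alpha_0$ therefore has score $+\infty$, and $S_n^\circ(\alpha_0)\le-l_n(\beta_0)$ for large $n$. For a wrong model and large $n$,
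\[
S_n^\circ(\alpha)\ge-l_n(\beta_0)+c\,d_0^2\,\lmin-c\lmin^{1/2}>-l_n(\beta_0).
\]
The tail bound of Lemma \ref{lem:lik} now shows that, for large $n$,
\begin{equation}\label{eq:err}
P_{\beta_0}(\hat\alpha_n\ne\alpha_0)\le C\exp\{-c\lmin^{1/2}/(p+2)\}\longrightarrow0 .
\end{equation}

(c) Choose $\nu_1<\nu_2<\cdots$ with $g_{\nu_j}\ge j$. Put $S_n(\alpha)=S^\circ_{\nu_j}(\alpha)$ for $\nu_j\le n<\nu_{j+1}$, and $S_n(\alpha)=0$ for $n<\nu_1$. These scores have the form \eqref{eq:score}. By \eqref{eq:err}, the error probabilities at the times $\nu_j$ are summable. The Borel--Cantelli lemma gives strong consistency. \qed

\end{document}
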